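# Separating Private from Replicable PAC Learning with Hidden Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

If running time is ignored, every differentially private (DP) learner can be made replicable. It can also be made private at the user level with about $\sqrt m$ times fewer users, where each user holds $m$ examples. We prove that neither conversion is possible in polynomial time for binary classification. Assuming indistinguishability obfuscation and the decisional linear assumption, both with slightly superpolynomial security, we construct a concept class that is privately PAC learnable in polynomial time under every distribution. No polynomial-time learner for this class, proper or improper, reproduces a hypothesis of non-negligible advantage with non-negligible probability. For every polynomial $m$, the number of users needed by a polynomial-time user-level private learner is, up to a constant factor, the same as for $m=1$. The class needs no trusted setup.

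**Scope:** The lower bounds are conditional on Assumption 3.1. As in the standard definition, replication means that two runs return the same output. We also cover different circuits whose equivalence can be efficiently certified. We do not cover circuits whose equivalence cannot be certified.

## 1 Introduction

To let a second team verify a statistical analysis, Impagliazzo et al. [ILPS22] introduced *replicable* algorithms. Two runs with the same coins and independent samples should return the same output. A replicable learner can efficiently be turned into a private one. The result even protects all the examples of a user, and it needs only $O(\log(1/\delta)/\epsilon)$ users [GKM21].

Statistically, the converse also holds. Every private algorithm can be made replicable [BGH+23], and every item-level private algorithm can be made user-level private with about $\sqrt m$ times fewer users [GKK+23]. Both conversions can take exponential time.

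We ask whether this cost is necessary in distribution-free PAC learning. Lower bounds are difficult in this model because the learner may return any circuit that predicts well. It cannot be required to output a particular cryptographic object.

Our class $\mathcal C$ is learned by Algorithm 1, whose ingredients are defined in Section 3. Each example carries public parameters $pp$, a serial number, a *ticket* containing an encrypted string, and an obfuscated program $P$. Tickets can be combined into a noisy *digest*. The program returns the example's label when it is given a digest.

> **Algorithm 1: Private learner for $\mathcal C$.** The input is three disjoint samples $S_1,S_2,S_3$.
>
> 1. Run $\mathsf{Heavy}$ on the $pp$ fields of the valid positive examples in $S_1$. If it releases nothing, return $h\equiv0$. Otherwise let $pp$ be the first string released.
> 2. Run $\mathsf{Heavy}$ on the (serial, label) pairs of the valid examples in $S_2$ that carry $pp$. Call the result $H$.
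> 3. Call an example *eligible* if it is valid, carries $pp$, and has a serial outside $H$. Let $T$ hold the tickets of the first $N$ eligible examples in $S_3$, or of all of them if there are fewer. Set
> $$\sigma=\min\{\#\text{eligible in }S_3-N,\ \ B-\text{largest multiplicity of a serial in }T\}.$$
> 4. If $\sigma+\mathsf{Geo}_t>t$, set $\tau\leftarrow\mathsf{Digest}(T)$. Otherwise set $\tau=\bot$.
> 5. Return the following $h$. It is $0$ on examples that are invalid or do not carry $pp$. On a serial in $H$ it is the first label stored for that serial. On an eligible example it is $P(\tau)$, or $0$ if $\tau=\bot$.

Our contributions are as follows.

**Efficient Private Learning without Setup:** The class is learnable in polynomial time with $(\epsilon,\delta)$-DP and negligible $\delta$. Privacy is statistical and holds on all inputs, including those with maliciously formed parameters.

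**No Efficient Replicable Learning:** Two polynomial-time runs on independent samples agree on a useful hypothesis only with negligible probability. This rules out efficient replicable learners, even weak ones. It also rules out efficient learners whose output usually lies in a fixed list of polynomial size.

**A Tight Bound for User-Level Privacy:** Among polynomial-time learners for $\mathcal C$, keeping one example per user and discarding the rest is optimal up to a constant factor.

| Requirement | Unbounded time | Polynomial time |
|---|---|---|
| Online learning (mistakes) | $\le1$ | $\le5$ |
| Item-level DP (examples) | $O(\kappa/\epsilon)$ | $\Theta(\sqrt{d\kappa}/\epsilon)$ |
| User-level DP, any polynomial $m$ (users) | $O(\kappa/\epsilon)$ | $\Theta(\sqrt{d\kappa}/\epsilon)$ |
| Replicability (examples) | $O(1)$ | impossible |

*Table 1: Learning $\mathcal C$ with constant error, confidence and replicability parameters. Here $\delta=e^{-\kappa}$, $1/d\le\epsilon\le1$, and $d$ is a parameter of the class that may be an arbitrarily large polynomial.*

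**Outline:** Section 2 discusses related work, Section 3 constructs the class, and Section 4 gives background. Section 5 states the theorems. They are proved in Appendices B, D and E, using lemmas from Appendices A and C.

## 2 Related Work

The closest result is due to Bun et al. [BGH+23]. They separate efficient privacy from efficient replicability for the following task: given rerandomizable encryptions of a bit, output an encryption of that bit. They also show that any such separation requires one-way functions. Kalavasis et al. [KKVZ24] ask how replicability relates computationally to private learning, and they list this result among separations for concept classes. Its task, however, is not a classification problem, and its proof uses the fact that the output is a ciphertext. We know of no earlier proof for PAC learning. Parities, a natural candidate, turned out to be efficiently replicably learnable [NST26]. Efficient private learning and efficient online learning are known to be incomparable under cryptographic assumptions [Bun20, BCD24].

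Let $n_m$ denote the number of users needed when each holds $m$ examples. Ghazi et al. [GKK+23, Theorem 11] prove
$$n_m(\epsilon,\delta)\le\tilde O\Big(\frac{\log(1/\delta)}{\epsilon}+\frac{\log^{1.5}(1/\delta)}{\epsilon\sqrt m}\,n_1(\epsilon,\delta')\Big),\qquad \delta'=\Theta\Big(\frac{\delta\epsilon}{m\log(1/\delta)}\Big).\tag{1}$$
They leave efficiency open and consider a generic efficient conversion unlikely. We show that even for PAC learning no efficient conversion can always save more than a constant factor.

Our proofs draw on several known techniques.

- Traitor tracing and fingerprinting codes were connected to privacy in [DNR+09, BUV14]. Combining codes with group privacy is from [SU16], and reading a codeword by probing a decoder is from [BN08].
- Placing parameters inside examples follows [BZ16]. Witness-indistinguishable proofs appear as outputs of private algorithms in [BCV16].
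- Our digests contain Groth–Sahai proofs [GS08]. The prover chooses a random index that is only rarely binding, as in [LVW20].
- The hybrid arguments use the trapdoor branch of [FLS99]. They impose a hidden constraint before invoking obfuscation, as in [BZ14].
- Algorithm 1 uses stable histograms [KKMN09], propose-test-release [DL09], and a discrete variant of the bounded noise of [DK22].

## 3 A Concept Class with Hidden Fingerprints

Let $\lambda$ be the security parameter, always taken sufficiently large. Fix efficiently computable, polynomially bounded integers $d\ge\lambda$ and $\kappa$ with $20\ln d\le\kappa\le d^{1/5}$. Put
$$t=4\kappa,\qquad B=\lceil32\sqrt{d\kappa}\,\rceil,\qquad N=4B.$$
Adversaries are non-uniform circuits of polynomial size, and $\mathrm{negl}$ denotes a negligible function of $\lambda$.

**Tools:** We use a symmetric bilinear group of prime order $q>2^t$. As in [GOS12], valid group descriptions and elements are efficiently recognizable. Elements have unique encodings. For a matrix $M$ over $\mathbb Z_q$, we write $[M]$ for its entrywise encoding in the group, and we write the group additively.

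Let $\mathbf e=(0,0,1)^\top$. A *linear matrix* is
$$A=\begin{pmatrix}a_1&0\\0&a_2\\1&1\end{pmatrix}$$
with uniform nonzero $a_1,a_2$. The vector $k_A=(-1/a_1,-1/a_2,1)^\top$ satisfies $k_A^\top A=0$ and $k_A^\top\mathbf e=1$. The decisional linear assumption (DLIN) [BBS04] says that $([A],[Aw])$ and $([A],[v])$ are indistinguishable for uniform $w$ and $v$.

An indistinguishability obfuscator $i\mathcal O$ (see [JLS21]) preserves the function of a circuit exactly. Its outputs on two equivalent circuits of equal size are indistinguishable.

**Assumption 3.1.** DLIN and $i\mathcal O$ are secure with advantage $2^{-t}\,\mathrm{negl}$.

For $\kappa=\lceil\ln^2\lambda\rceil$ this is quasi-polynomial security. For every polynomial $\kappa$ it follows from subexponential security by enlarging the keys.

DLIN supplies three further tools:

- a pseudorandom function $F_K:\{0,1\}^\lambda\to\{0,1\}$;
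- a perfectly binding, computationally hiding commitment $\mathsf{Com}$;
- a non-interactive witness-indistinguishable proof (NIWI) for NP, with no setup, perfect completeness and perfect soundness [GOS12].

**Public Parameters:** $\mathsf{Setup}$ samples a group, a linear matrix $A$, and uniform $w\in\mathbb Z_q^2$ and $U\in\mathbb Z_q^{3\times3}$. It also samples a key $K$ and a uniform *special serial* $s^*\in\{0,1\}^\lambda$. With $u=Aw+\mathbf e$, it outputs
$$pp=\big(\text{group},[A],[u],[U],\ \mathsf{cm}_0=\mathsf{Com}(0),\ \mathsf{cm}_1=\mathsf{Com}(K,s^*,0,0)\big).$$
Any string of this format is called *well formed*, however it was generated. Define $\mathsf{Enc}(v;r)=[vu+Ar]$ for $r\in\mathbb Z_q^2$. For parameters from $\mathsf{Setup}$ we have $k_A^\top\mathsf{Enc}(v;r)=[v]$.

**Tickets:** A ticket is a triple $(s,c,\pi)$ with a serial $s\in\{0,1\}^\lambda$ and ciphertexts $c=(c_1,\dots,c_d)$. The NIWI $\pi$ proves that $c_i=\mathsf{Enc}(x_i;r_i)$ for all $i$, for some *fingerprint* $x\in\{0,1\}^d$, and that one of the following holds:

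- (free branch) $\mathsf{cm}_0$ opens to $1$;
- (main branch) $\mathsf{cm}_1$ opens to $(K,s^*,j,b)$, and $j=0$ or $s=s^*$ or $x_j=b$.

**Digests:** A digest is a vector $\hat c=(\hat c_1,\dots,\hat c_d)$ together with a proof of the following statement.

> There are $N$ verifying tickets $(s^{(i)},c^{(i)},\pi^{(i)})$, among which no serial occurs more than $B$ times. There are also integers $|\zeta_j|<B$ and vectors $r_j$ such that $\hat c_j=\sum_i c_j^{(i)}+\mathsf{Enc}(\zeta_j;r_j)$ for all $j$.

This proof uses the system of Lemma A.3 with key $[U]$. The algorithm $\mathsf{Digest}(T)$ draws the $r_j$ uniformly and the $\zeta_j$ independently from
$$\mu(z)\propto\exp\Big(-\frac{B}{B-|z|}\Big),\qquad z\in\mathbb Z,\ |z|<B.$$
It then computes $\hat c$ and proves the statement.

**Programs:** For $b\in\{0,1\}$, the circuit $C_b$ outputs $b$ on verifying digests and $0$ elsewhere. The circuit $\Gamma_j$ is used only in the analysis. It outputs $1$ exactly on the verifying digests that satisfy
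$$k_A^\top\hat c_j\in\{[2B+1],\dots,[5B]\}.$$
These circuits, and their hybrids in Appendix C, are padded to a common size.

**Concepts:** An example is $z=(pp,s,c,\pi,P,\pi')$, where $(s,c,\pi)$ is a ticket and $P$ is a circuit. The NIWI $\pi'$ proves one of the following:

- (free branch) $\mathsf{cm}_0$ opens to $1$;
- (main branch) $\mathsf{cm}_1$ opens to $(K,s^*,j,b)$, and either $s=s^*$ or $P=i\mathcal O(C_{F_K(s)};\omega)$ for some coins $\omega$.

The example is *valid* if $pp$ is well formed and both proofs verify. For every $pp$ in the range of $\mathsf{Setup}$, the class $\mathcal C=\mathcal C_\lambda$ contains
$$f_{pp}(z)=\begin{cases}F_K(s)&\text{if $z$ is valid and carries }pp,\\0&\text{otherwise.}\end{cases}$$
This concept is computable in polynomial time from $(pp,K)$. Tickets do not refer to programs, so the definitions are not circular and all objects have fixed polynomial lengths.

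**Histograms:** Let $\mathsf{Geo}_t$ be a fresh integer in $[-t,t]$, equal to $z$ with probability proportional to $2^{-|z|}$. The algorithm $\mathsf{Heavy}$ adds $\mathsf{Geo}_t$ to the count of each string in its input. It releases, in sorted order, the strings whose noisy count is at least $t+2$.

**Some Remarks:** The string $pp$ determines $K$, so one positive example determines the target. The concepts have disjoint supports, and $\mathcal C$ has Littlestone dimension at most $1$. An unbounded private learner can run step 1 on a subsample and recover $K$ by search. An unbounded replicable learner can compare the fraction of positive labels with a random threshold, and then return either $0$ or the target. This gives the middle column of Table 1.

An efficient online learner predicts $0$ on serials that it has not memorized. After four mistakes it holds four tickets with distinct serials, and it repeats each $B$ times to form a digest. From then on it can err only on the serial $s^*$, and only once.

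## 4 Background on Privacy and Replicability

A learner receives independent examples from a distribution labeled by some $f\in\mathcal C$. It outputs an arbitrary Boolean circuit $h$, whose misclassification probability is $\mathrm{err}(h)$. The learner $L$ is *$\rho$-replicable* if, for every such distribution,
$$\Pr[L(S;r)=L(S';r)]\ge1-\rho$$
over independent samples $S,S'$ and shared coins $r$.

Two random variables are *$(\epsilon,\delta)$-close* if every event has probabilities $p,p'$ under them with $p\le e^\epsilon p'+\delta$ and $p'\le e^\epsilon p+\delta$. Suppose that $n$ users hold $m$ examples each. A learner is *user-level $(\epsilon,\delta)$-DP* if its outputs are $(\epsilon,\delta)$-close on any two inputs that differ in the data of one user. Item-level DP is the case $m=1$.

Besides post-processing and basic composition, we use three known facts.

**Group Privacy:** If the data of $g$ users change, then the outputs are $(g\epsilon,\,ge^{g\epsilon}\delta)$-close.

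**Subsampling [BBG18]:** Running an $(\epsilon_0,\delta_0)$-DP algorithm on a uniformly chosen fraction $p$ of the examples is $(\ln(1+p(e^{\epsilon_0}-1)),\,p\delta_0)$-DP.

**Fingerprinting Codes ([Tar08], as formulated in [BUV14]):** A word $w$ *respects* a binary matrix $X$ if $w_j=b$ whenever column $j$ of $X$ is constantly $b$. There is a constant $a_0$ such that the following holds whenever $d\ge a_0M^2\ln(M/\xi)$. There is a random pair $(X,\mathsf{Trace})$, with $X\in\{0,1\}^{M\times d}$ and $\mathsf{Trace}:\{0,1\}^d\to\{1,\dots,M,\bot\}$, such that:

- if $w$ is a randomized function of $X$, then $\Pr[w\text{ respects }X\text{ and }\mathsf{Trace}(w)=\bot]\le\xi$;
- if $w$ is a randomized function of $X$ without row $i$, then $\Pr[\mathsf{Trace}(w)=i]\le\xi$.

## 5 Analysis of Learnability

The theorems below are proved in Appendices B, D and E. We first explain the idea.

A hypothesis cannot recognize the special serial. So if it predicts well, it must tell $C_0$ from $C_1$ on examples with serial $s^*$. Such examples are valid whatever program they contain, which lets us also probe the hypothesis with $\Gamma_j$.

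Suppose that all training fingerprints have $x_j=b$. Then $\Gamma_j$ agrees with $C_b$ on every digest the learner can form, and the hypothesis must treat the two programs alike. Its truth table therefore reveals $b$, although the learner cannot read $b$.

Fingerprints are hidden, so two runs that agree on identically distributed data must also agree on data with opposite fingerprints. By the previous paragraph this is impossible. In the same way, a learner cannot notice that all the examples of a user carry that user's codeword.

**Definition 5.1.** Fix the coins of $\mathsf{Setup}$. Let $\mathsf{Ex}(s,x,C)$ be the random example with serial $s$, a fresh encryption of $x$, a fresh obfuscation of $C$, and main-branch proofs. It is defined when $s=s^*$ or $C=C_{F_K(s)}$. When $s=s^*$, the witness for $\pi'$ uses a dummy $\omega$. Let $D_x$ be the distribution of
$$\big(\mathsf{Ex}(s,x,C_{F_K(s)}),\,F_K(s)\big)$$
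for uniform $s$. Every $D_x$ is labeled by $f_{pp}$. We write $D_0$ and $D_1$ when $x$ is all zeros or all ones.

**Theorem 5.2 (Private learning).** *For all $\epsilon,\alpha\in(0,1]$, the class $\mathcal C$ has an item-level $(\epsilon,e^{-\kappa})$-DP learner that runs in time $\mathrm{poly}(\lambda,1/\alpha,1/\epsilon)$ and uses*
$$O\Big(\frac{\sqrt{d\kappa}+\log(1/\alpha)}{\alpha\epsilon}\Big)$$
*examples. For every target and every distribution, its error is at most $\alpha$ with probability $1-e^{-\Omega(N)}$.*

**Theorem 5.3 (No replicable learning).** *Suppose Assumption 3.1 holds. Let $L$ and $L'$ be polynomial-time learners, and let $\gamma$ be inverse polynomial. Let $\mathsf{Eq}$ be any deterministic polynomial-time test that accepts only pairs of equivalent circuits, such as string equality.*

*Run $\mathsf{Setup}$, and draw shared coins $r$ and independent samples $S,S'$ of polynomial size from $D_0$. Then $h=L(S;r)$ and $h'=L'(S';r)$ satisfy*
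$$\Pr\big[\mathsf{Eq}(h,h')\text{ accepts and }\mathrm{err}(h)\le\tfrac12-\gamma\big]=\mathrm{negl}.$$

**Theorem 5.4 (No savings in users).** *Suppose Assumption 3.1 holds. Let $1/d\le\epsilon\le1$ and $\delta\le e^{-\kappa/2}$. Consider a polynomial-time user-level $(\epsilon,\delta)$-DP learner with $n$ users and polynomially many examples per user. If its expected error is at most $1/4$ for every target and distribution, then for all large $\lambda$,*
$$n=\Omega\big(\sqrt{d\kappa}/\epsilon\big).$$
*The implied constant is absolute. The bound holds even if only the truth table of the output is required to be private.*

To compare with (1), take $\kappa=\lceil\ln^2\lambda\rceil$, $\delta=e^{-\kappa/2}$, $m=d$, and small constants $\epsilon,\alpha$. Then $\delta'\ge e^{-\kappa}$, so (1) converts the learner of Theorem 5.2 into one with $\mathrm{polylog}(\lambda)$ users. Every polynomial-time learner needs $\Omega(\sqrt d)$ users.

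## 6 Conclusion

Under Assumption 3.1, efficient private PAC learning implies neither efficient replicable learning nor any asymptotic saving in users from additional examples. We leave open whether obfuscation can be avoided, and whether Theorem 5.3 extends to circuits whose equivalence cannot be certified.

## Appendix A: Helpful Lemmas

We state three unconditional lemmas and then prove them.

**Lemma A.1.** *Adding $\mathsf{Geo}_t$ to an integer of sensitivity $1$ is $(\ln2,2^{-t})$-DP. The outputs of $\mathsf{Heavy}$ are $(2\ln2,2^{1-t})$-close when one input string is inserted, deleted or replaced. It releases only strings that occur, and it releases every string that occurs at least $2t+2$ times.*

**Lemma A.2.** *If $\zeta\sim\mu^d$ and $\Delta\in\{-1,0,1\}^d$, then $\zeta$ and $\zeta+\Delta$ are $(O(1),2e^{-2\kappa})$-close.*

**Lemma A.3.** *There is a perfectly complete, polynomial-time proof system for circuit satisfiability with key $[U]$. Each proof carries an index $\nu\in\{1,\dots,2^t\}$, and the following hold.*

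1. *For every $U$, an honest proof is within total variation $3\cdot2^{-t}$ of a distribution that depends only on the key and the statement.*
2. *If some $k$ satisfies $k^\top(U+\nu I)=0$ and $k^\top\mathbf e=1$, then only true statements have verifying proofs with index $\nu$.*

### A.1 Proof of Lemma A.1

Shifting $\mathsf{Geo}_t$ by one changes probabilities by a factor of at most $2$ on the common support. The mass outside the common support is at most $2^{-t}$. In $\mathsf{Heavy}$, at most two counts change, each by one. Strings with count $0$ or $1$ are never released, so it does not matter that absent strings receive no noise. The remaining claims follow from $|\mathsf{Geo}_t|\le t$. ∎

### A.2 Proof of Lemma A.2

Let $V(z)=B/(B-|z|)$. The support of $\mu$ has fewer than $2B$ points, and at least $B$ of them have $V\le2$. So for every $\phi\ge0$,
$$\mathbb E\,\phi(V)\le2e^2\sup_{v\ge1}\phi(v)e^{-v}.$$
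In particular, $\mathbb E V^4=O(1)$ and $\Pr[V>v]\le2e^{2-v}$.

Consider one coordinate, with shift $\Delta\in\{-1,0,1\}$. Call $z$ *central* if $V(z)\le4\kappa$. Since $B\ge32\kappa^3$, a central $z$ has $B-|z|\ge2$. Its privacy loss
$$\ell(z)=\ln\frac{\mu(z)}{\mu(z-\Delta)}=V(z-\Delta)-V(z)$$
therefore satisfies
$$|\ell(z)|\le2V(z)^2/B\le1/\kappa.\tag{2}$$
Set $\ell=0$ at the other points. Then $\mathbb E\ell^2=O(B^{-2})$.

By (2), $V(z')\le3\kappa$ implies that $z'+\Delta$ is central. Hence
$$\mathbb Ee^{-\ell}\ge\sum_{z\text{ central}}\mu(z-\Delta)\ge1-2e^{2-3\kappa}.$$
We use $e^y\le1+y+y^2$ for $|y|\le1$ twice. It first gives $\mathbb E\ell\le1-\mathbb Ee^{-\ell}+\mathbb E\ell^2=O(B^{-2})$. It then gives
$$\mathbb Ee^{\kappa\ell}\le1+\kappa\,\mathbb E\ell+\kappa^2\,\mathbb E\ell^2\le e^{a\kappa/d}$$
for an absolute constant $a$.

By independence and Markov's inequality, the sum of the $d$ losses exceeds $a+2$ with probability at most $e^{-2\kappa}$. Some coordinate is not central with probability at most $2de^{2-4\kappa}\le e^{-2\kappa}$. Outside these two events the likelihood ratio is at most $e^{a+2}$. The reverse inequality follows by replacing $\Delta$ with $-\Delta$ and translating. ∎

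### A.3 Proof of Lemma A.3

Write the wire values of a NAND circuit as a vector $y$ over $\mathbb Z_q$, with an extra coordinate $y_0=1$. Satisfiability is expressed by the following equations:

- $y_i^2=y_iy_0$ for each wire;
- $y_iy_j+y_ly_0=y_0^2$ for each gate with inputs $i,j$ and output $l$;
- $y_{\rm out}y_0=y_0^2$.

Each equation has the form $y^\top Qy=0$.

The prover draws $\nu$ uniformly and sets $U_\nu=U+\nu I$. It draws a matrix $R$ that is uniform except for a zero $0$th column, and a uniform $3\times3$ matrix $S_Q$ for each $Q$. It sends $\nu$ and the group encodings of
$$Y=\mathbf ey^\top+U_\nu R,\qquad \Theta_Q=\mathbf ey^\top QR^\top+U_\nu S_Q,\qquad \Pi_Q=RQY^\top-S_QU_\nu^\top.$$
These encodings can be computed from $[U]$. The verifier checks that the $0$th column of $Y$ is $\mathbf e$. Using the pairing, it also checks that
$$YQY^\top=U_\nu\Pi_Q+\Theta_QU_\nu^\top\quad\text{for every }Q.\tag{3}$$
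For an honest proof the two sides differ by $\mathbf e(y^\top Qy)\mathbf e^\top=0$, which gives completeness.

*Part 1.* The determinant of $U_\nu$ is a monic cubic in $\nu$, so $U_\nu$ is invertible for all but at most three indices. For such an index, the remaining columns of $Y$ and all the $\Theta_Q$ are independent and uniform. Equation (3) then determines each $\Pi_Q$. This distribution does not depend on $y$.

*Part 2.* Put $y^\top=k^\top Y$, so that $y_0=1$. Multiplying (3) by $k^\top$ on the left and by $k$ on the right gives $y^\top Qy=0$ for every $Q$. ∎

## Appendix B: The Private Learner

We prove Theorem 5.2. Let each $S_i$ have size $n_0$, a sufficiently large constant multiple of $(N+\ln(1/\alpha))/\alpha$.

### B.1 Privacy

A replaced example lies in only one of the three samples. So it suffices to analyze each stage with the outputs of the earlier stages fixed. Steps 1 and 2 are covered by Lemma A.1.

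For steps 3 and 4, fix any well-formed $pp$ and any $H$. Replacing an example removes at most one ticket from the multiset $T$ and inserts at most one. Thus $\sigma$ has sensitivity $1$. If $\sigma\le0$ on both inputs, then both give $\tau=\bot$. Otherwise $\sigma\ge0$ on both, and $\mathsf{Digest}(T)$ is defined on both. In that case $\tau$ is a function of the pair $(\sigma+\mathsf{Geo}_t,\mathsf{Digest}(T))$. The first component is private by Lemma A.1, and we now treat the second.

The NIWI is perfectly sound, and both of its branches require the plaintexts to be bits. So even for malicious $pp$, every verifying ticket has an opening with $x\in\{0,1\}^d$. Fix one opening for each such ticket, and let $v=\sum_ix^{(i)}+\zeta$. The two sums of fingerprints differ by a vector in $\{-1,0,1\}^d$. By Lemma A.2, the two versions of $v$ are $(O(1),2e^{-2\kappa})$-close.

Given $v$, the $\hat c_j$ are distributed as $\mathsf{Enc}(v_j;r_j')$ with independent uniform $r_j'$. By Lemma A.3, the whole digest is within total variation $3\cdot2^{-t}$ of a post-processing of $v$. Algorithm 1 is therefore $(\epsilon_0,O(e^{-2\kappa}))$-DP for an absolute constant $\epsilon_0$.

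The final learner draws $\lceil3n_0e^{\epsilon_0}/\epsilon\rceil$ examples. It runs Algorithm 1 on a random subset of $3n_0$ of them, in random order. By subsampling it is $(\epsilon,O(e^{-2\kappa}))$-DP. All sampling can be done with polynomially many fair coins, within total variation $e^{-2\kappa}$ and without enlarging any support. The resulting $\delta$ is at most $e^{-\kappa}$.

### B.2 Accuracy

Every positive example carries the true $pp$. So step 1 either finds the true $pp$ or returns $h\equiv0$. If the positive examples have mass at most $\alpha$, then $h\equiv0$ is accurate. Otherwise, by a Chernoff bound and Lemma A.1, step 1 finds $pp$ with probability at least $1-e^{-N}$. Assume from now on that it does.

Among valid examples carrying $pp$, the label depends only on the serial. So all labels in $H$ are correct. At most $64/\alpha$ serials have valid examples of mass at least $\alpha/64$, and each is missed in step 2 with probability at most $\alpha e^{-N}$. Assume that none is missed.

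Errors now occur only on eligible examples. If these have mass at most $\alpha$, we are done. Otherwise $S_3$ contains at least $2N$ of them with probability at least $1-e^{-N}$. Conditioned on eligibility, every serial has probability at most $1/64$. With $l=\lceil B/2\rceil\ge N/8$, some serial occurs $l$ times in $T$ with probability at most
$$\binom Nl64^{1-l}\le64\,(8e/64)^l\le64\cdot2^{-l}.$$
Outside these events $\sigma\ge B/2>2t$, so step 4 produces a verifying digest $\tau$.

By perfect soundness and binding, every valid example that carries $pp$ and has $s\ne s^*$ satisfies $P(\tau)=F_K(s)$. Thus $h$ errs only on eligible examples with serial $s^*$. These have mass less than $\alpha/64$. ∎

## Appendix C: Hiding and Marking

Call $\mathsf{Ex}(s^*,0,C)$ a *probe* for $C$. With the coins of $\mathsf{Setup}$ fixed, define
$$p(h,C)=\Pr\big[h(\mathsf{Ex}(s^*,0,C))=1\big],\qquad \mathrm{gap}(h)=p(h,C_1)-p(h,C_0).$$
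For a uniform bit $\beta$, the hypothesis $h$ outputs $\beta$ on a probe for $C_\beta$ with probability $(1+\mathrm{gap}(h))/2$.

Let $x^{(1)},\dots,x^{(l)}$ be any polynomially long list of fingerprints. Run $\mathsf{Setup}$, and let $S$ consist of independent labeled examples from $D_{x^{(1)}},\dots,D_{x^{(l)}}$.

**Lemma C.1 (Hiding).** *Append to $S$ the labeled example $(\mathsf{Ex}(s^*,0,C_\beta),\beta)$, where $\beta$ is uniform. The resulting list is indistinguishable from $l+1$ independent examples from $D_0$, with $pp$ drawn by $\mathsf{Setup}$.*

**Lemma C.2 (Marking).** *Suppose that $x^{(i)}_j=b$ for all $i$, and that a polynomial-time algorithm computes $h$ from $S$. Then for every inverse polynomial $\eta$,*
$$\Pr\big[\,|p(h,\Gamma_j)-p(h,C_b)|>\eta\,\big]=\mathrm{negl}.$$

The negligible bounds are uniform in the fingerprints and in $(j,b)$, because a non-uniform adversary can use the worst choice for each $\lambda$.

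### C.1 Free Mode

Consider an efficient experiment whose NIWI proofs use valid main-branch witnesses, and which makes no other use of the commitment randomness. We change it in two steps.

1. Make $\mathsf{cm}_0$ a commitment to $1$. This is indistinguishable by hiding, since its opening is not used.
2. Switch every proof to the free branch. This is indistinguishable by witness indistinguishability.

We call the result *free mode*. In free mode the opening of $\mathsf{cm}_1$ is not used, so its content can be changed indistinguishably. We can leave free mode by reversing the two steps, provided that all statements have main-branch witnesses for the new content.

### C.2 Proof of Lemma C.1

Each of the following changes is indistinguishable.

1. Enter free mode, and make $\mathsf{cm}_1$ a commitment to zeros.
2. Replace $\beta$ by $F_K(s^*)$. The key $K$ is now used only to evaluate $F_K$. Except with probability $l2^{-\lambda}$, the serial $s^*$ differs from all serials in $S$. So pseudorandomness applies.
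3. Replace $u=Aw+\mathbf e$ by $u=Aw$. Under DLIN both are indistinguishable from uniform, and the experiment does not use $k_A$.
4. Now $\mathsf{Enc}(x_i;r_i)=\mathsf{Enc}(0;r_i+x_iw)$. Switch every ticket proof to the second opening, using witness indistinguishability. Since $r_i+x_iw$ is uniform, the tickets are distributed exactly as tickets with fingerprint $0$.
5. Generate the tickets directly with fingerprint $0$, and restore $u=Aw+\mathbf e$.
6. Make $\mathsf{cm}_1$ a commitment to $(K,s',0,0)$ for a fresh uniform $s'$. Every example, including the last, has the program and the label that belong to its serial. So we can leave free mode.

The final list consists of $l+1$ independent examples from $D_0$, for parameters whose special serial is $s'$. ∎

### C.3 Proof of Lemma C.2

Consider the following efficient experiment. It generates $pp$, $S$ and $h$. It evaluates $h$ on $\lceil\lambda/\eta^2\rceil$ probes for $\Gamma_j$ and on equally many probes for $C_b$. It accepts if the two averages differ by more than $\eta/2$. By Hoeffding's inequality, it accepts with probability $1-\mathrm{negl}$ given the event in the lemma. So it suffices to show that it accepts with negligible probability.

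**Constraining the Tickets:** Passing through free mode, change the content of $\mathsf{cm}_1$ to $(K,s^*,j,b)$. Main-branch witnesses still exist, because training tickets have $x_j=b$ and probes have serial $s^*$. After this change, perfect soundness and binding give the following property.

$(*)$ *In every verifying ticket, $c_j$ encrypts a bit. This bit is $b$ unless the serial is $s^*$.*

**Changing the Program One Index at a Time:** For $0\le\nu\le2^t$, let $\Gamma^{\nu}$ act as $C_b$ on digests whose proof has index at most $\nu$, and as $\Gamma_j$ on all other inputs. Then $\Gamma^0$ is equivalent to $\Gamma_j$, and $\Gamma^{2^t}$ is equivalent to $C_b$. We compare the experiments whose first set of probes uses $\Gamma^{\nu-1}$ and $\Gamma^\nu$.

Replace the uniform $U$ by $A'W-\nu I$, where $A'$ is a fresh linear matrix and $W\in\mathbb Z_q^{2\times3}$ is uniform. The experiment uses only $[U]$, so this takes three applications of DLIN. Now $k_{A'}^\top(U+\nu I)=0$. By Lemma A.3, every verifying digest with index $\nu$ has a true statement.

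For such a digest, $\hat c_j$ encrypts the sum $v$ of $4B$ ticket bits and an integer of magnitude less than $B$. At most $B$ of these tickets have serial $s^*$, so by $(*)$ at most $B$ of the bits differ from $b$. Hence
$$-B<v<2B\ \text{ if }b=0,\qquad 2B<v<5B\ \text{ if }b=1.$$
Since $q>6B$, the circuit $\Gamma_j$ outputs $b$ on this digest. Both $\Gamma_j$ and $C_b$ output $0$ on inputs that do not verify. So $\Gamma^{\nu-1}$ and $\Gamma^\nu$ are equivalent.

The proofs inside a probe do not use the coins of the obfuscator. We may therefore switch the programs, one probe at a time, by the security of $i\mathcal O$. We then restore the uniform $U$.

**Summing the Errors:** All these reductions have a common polynomial size. Taking the worst $\nu$ for each $\lambda$, Assumption 3.1 bounds each of the $2^t$ transitions by the same quantity $2^{-t}\,\mathrm{negl}$. Two more uses of $i\mathcal O$ handle the endpoints. The acceptance probability thus changes negligibly in total.

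In the last experiment both sets of probes are independent probes for $C_b$. By Hoeffding's inequality it accepts with negligible probability. ∎

## Appendix D: Replicability

We prove Theorem 5.3. Let $\theta$ be the probability in the theorem.

Besides $S$ and $S'$, draw a validation sample of size $\lceil\lambda/\gamma^2\rceil$ and one test example. Let $G$ be the indicator that $\mathsf{Eq}(h,h')$ accepts and that the validation error of $h$ is at most $(1-\gamma)/2$. Let $Z=G$ if $h$ is correct on the test example, and $Z=-G$ otherwise. The variable $Z$ can be computed efficiently from the examples and the coins $r$.

First let all examples come from $D_0$. Then $\mathbb EZ=\mathbb E[G\,(1-2\,\mathrm{err}(h))]$. Up to negligible probability, a hypothesis with error at most $1/2-\gamma$ passes validation, and one with error above $1/2$ fails it. All other hypotheses contribute a nonnegative amount. Hence
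$$\mathbb EZ\ge2\gamma\theta-\mathrm{negl}.\tag{4}$$

Now draw $S'$ from $D_1$ instead, and let the test example be a probe for $C_\beta$ with uniform label $\beta$. By Lemma C.1, this changes $\mathbb EZ$ negligibly. In the new experiment $\mathbb EZ=\mathbb E[G\cdot\mathrm{gap}(h)]$.

Apply Lemma C.2 with $j=1$ to each run separately. Except with negligible probability,
$$|p(h,\Gamma_1)-p(h,C_0)|\le\eta\qquad\text{and}\qquad|p(h',\Gamma_1)-p(h',C_1)|\le\eta.$$
If $G=1$, then $h$ and $h'$ compute the same function, and these inequalities give $|\mathrm{gap}(h)|\le2\eta$. Together with (4), we get $\gamma\theta\le\eta+\mathrm{negl}$ for every inverse polynomial $\eta$. So $\theta$ is negligible. ∎

## Appendix E: User-Level Privacy

We prove Theorem 5.4. Set
$$\xi=e^{-\kappa/2},\qquad M=\Big\lfloor\sqrt{d/(a_0\kappa)}\Big\rfloor,\qquad g=\Big\lfloor\frac{\kappa}{4\epsilon}\Big\rfloor.$$
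Since $\ln(M/\xi)\le\kappa$, there is a fingerprinting code $(X,\mathsf{Trace})$ with these parameters. We have $Mg=\Omega(\sqrt{d\kappa}/\epsilon)$, so it suffices to rule out $n\le Mg$.

**The Input:** Suppose $n\le Mg$. Divide the users into $M$ groups, possibly empty, of size at most $g$. Run $\mathsf{Setup}$ independently of the code. Give each user in group $i$ independent examples from $D_{X_i}$, where $X_i$ is row $i$ of $X$. From the learner's output $h$, define a word $w$ by
$$w_j=1\iff p(h,\Gamma_j)>\tfrac12\big(p(h,C_0)+p(h,C_1)\big).$$
This word depends only on the truth table of $h$ and the coins of $\mathsf{Setup}$.

**The Word Respects the Code:** Fix $X$. On data from $D_0$, the learner predicts a fresh label correctly with probability at least $3/4$. By Lemma C.1, on the present data $\mathbb E\,\mathrm{gap}(h)\ge1/2-\mathrm{negl}$. Since $\mathrm{gap}(h)\le1$,
$$\Pr[\mathrm{gap}(h)\ge1/4]\ge1/3-\mathrm{negl}.$$
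Apply Lemma C.2 with $\eta=1/10$ to every constant column of $X$, and take a union bound. If $\mathrm{gap}(h)\ge1/4$ and $|p(h,\Gamma_j)-p(h,C_b)|\le1/10$, then $w_j=b$. So $w$ respects $X$ with probability at least $1/4$.

Now average over the code. By its first property, some index $i$ satisfies
$$\Pr[\mathsf{Trace}(w)=i]\ge\frac{1/4-\xi}{M}\ge\frac1{5M}.$$

**Contradiction with Privacy:** Replace the data of group $i$ by examples from $D_0$. The resulting word is a randomized function of $X$ without row $i$, so it is traced to $i$ with probability at most $\xi$.

The two inputs differ in at most $g$ users. Apply group privacy with the code, the coins of $\mathsf{Setup}$ and both inputs fixed, and then average. This gives
$$\frac1{5M}\le e^{g\epsilon}(\xi+g\delta)\le(1+g)\,e^{-\kappa/4}\le(1+g)\,d^{-5}.$$
Since $M\le d$ and $g\le d^2$, this is false for large $\lambda$. Therefore $n>Mg$. ∎
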